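\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Optimal Rates of Convergence for Markov Chains under Random Time Drift and Gap Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In networked and event-triggered control, a Lyapunov drift can often be verified only along a sequence of stopping times. We determine the worst-case rate of convergence in total variation that such a drift implies for an irreducible aperiodic Markov chain. The drift may be geometric or subgeometric: it is given by a non-decreasing function $\phi$ with $\phi(v)/v$ non-increasing. The gaps between the stopping times obey a conditional moment bound that is generated by a log-concave rate and may grow with the Lyapunov function. From these data we construct an explicit function $\Theta$, and we prove that a subexponential rate $\rho$ holds for every such chain if and only if $\rho\Theta$ is bounded. For geometric drift and uniformly bounded gap moments, we also show that a subgeometric rate $r$ always passes from the gaps to the chain if and only if $\log r(t)=O(\sqrt t)$. In this range one hypothesis of a theorem of Zurkowski, Y\"uksel and Linder can be dropped, and outside it that theorem is false. An application to control over a channel with heavy-tailed outages is given.
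\end{abstract}

\section{Introduction and literature review}

The usual way to prove that a Markov chain $\{x_t\}$ is stable is to find a Lyapunov function $V$ that decreases on average in one step. The strength of the decrease then gives a geometric \cite{MT} or subgeometric \cite{TT,DFMS} rate of convergence. In many models the decrease appears only after a number of steps that depends on the state \cite{MM,MT94,CF}, or only at stopping times $0=T_0<T_1<\cdots$ \cite{Fil,Fralix,FMMP,YM}. The condition then takes the form
\begin{equation}\label{D}
E[V(x_{T_{k+1}})\mid\F_{T_k}]\le V(x_{T_k})-\phi(V(x_{T_k}))+b1_C(x_{T_k}),
\end{equation}
where $C$ is a small set. This is the typical situation in networked control, where the $T_k$ are the instants at which a measurement reaches the controller \cite{YM}. To yield a rate, \eqref{D} must be combined with a bound on the gaps $\xi_k=T_{k+1}-T_k$. We use
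\begin{equation}\label{G}
E[R(\xi_k)\mid\F_{T_k}]\le R\big(n(V(x_{T_k}))\big),\qquad R(j):=\sum_{i=0}^{j-1}r(i).
\end{equation}
Here $r$ is a rate function. The condition says that, in $R$-mean, a gap is no worse than a deterministic gap of length $n(V)$.

Several sufficient conditions for rates are known. Connor and Fort \cite{CF} treat geometric drift with deterministic state-dependent gaps. Fort, Meyn, Moulines and Priouret \cite{FMMP} allow random gaps, but need control of $\phi(V(x_t))$ along the whole path between the stopping times. The closest work is that of Zurkowski, Y\"uksel and Linder \cite{ZYL}; see also \cite{Lek}. Their subgeometric theorem \cite[Theorem III.4]{ZYL} assumes the geometric drift $\phi(v)=(1-\lambda)v$, a constant right-hand side in \eqref{G}, and
\begin{equation}\label{extra}
E[r(\xi_k)\mid\F_{T_k}]\le\lambda^{-1}.
\end{equation}
It asserts that the chain converges at rate $r$. Their geometric theorem \cite[Theorem III.7]{ZYL} likewise requires an inequality linking $\lambda$ to the tail of the gaps. (Theorem numbers refer to the arXiv version.) To our knowledge, the best rate implied by \eqref{D} and \eqref{G} has not been identified before. We obtain the following results for irreducible aperiodic chains with $V$ bounded on $C$.

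\begin{enumerate}
\item Let $\phi$ be non-decreasing with $\phi(v)/v$ non-increasing and $\phi(1)<1$, let $n\ge2$ be non-decreasing and integer-valued, and let $r$ be non-decreasing and log-concave. Theorem~\ref{main} gives an explicit function $\Theta$ such that a subexponential rate $\rho$ is valid for all chains satisfying \eqref{D} and \eqref{G} if and only if $\rho\Theta$ is bounded. No relation between $\phi$, $n$ and $r$ is assumed, and the gaps may depend on the chain in any way. We work out the optimal polynomial and stretched exponential rates, and characterize when geometric ergodicity is guaranteed.

\item In the setting of \cite[Theorem III.4]{ZYL}, for any $r$ in the standard class $\Lambda_0$, Theorem~\ref{sqrt} establishes a dichotomy. If $\log r(t)=O(\sqrt t)$, the rate $r$ holds without \eqref{extra}. Otherwise it can fail even under \eqref{extra}. In particular, the assertion of \cite{ZYL} is false for $r(t)=\exp(t^\beta)$ with $1/2<\beta<1$, and Corollary~\ref{stretched} gives the correct rate to second order in the exponent.
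\end{enumerate}

Both results come from one phenomenon. A single rare event can produce a long gap and also leave the chain at a large value of $V$. The length of the gap and the time needed to come back down then add up.

The proofs use several known ideas. We control the gaps through Lindley's recursion \cite{Lindley}, together with a tangent line argument for log-concave rates as in \cite[Proposition 2.1]{DFMS}. The passage from return times to total variation is in the spirit of classical renewal estimates such as \cite{Grubel}. Our extremal chains are elaborations of the recurrence time chains used as test cases in \cite{DFMS}. Lower bounds for a given process, under additional Lyapunov conditions, are developed in \cite{BM}; ours concern the worst case over a class. A square-root threshold also occurs when a process is sampled at a heavy-tailed time \cite{AKS}, where it is caused by central limit fluctuations.

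Section~\ref{sec2} collects background and a renewal estimate. Section~\ref{sec3} contains the rate results, and Section~\ref{sec4} applies them to a control problem.

\section{Markov Chains and Rates of Convergence}\label{sec2}

\subsection{Preliminaries}

We use the terminology of \cite{MT}. The chain $\{x_t\}$ has a Polish state space $\X$ and transition kernel $P$. It is Markov with respect to a filtration $\{\F_t\}$, which may be larger than the natural one. A set $C$ is \emph{small} if $P^m(x,\cdot)\ge\epsilon\nu$ for all $x\in C$, for some $m\ge1$, $\epsilon\in(0,1)$ and probability measure $\nu$. We write $\tau_C=\min\{t\ge1:x_t\in C\}$ and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. The notation $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

\begin{definition}
Let $\rho:\Z\to(0,\infty)$. The chain is \emph{$(1,\rho)$-ergodic} if it has an invariant probability $\pi$ and $\rho(t)\|P^t(x,\cdot)-\pi\|\to0$ for every $x\in\X$. It is \emph{geometrically ergodic} if this holds with $\rho(t)=a^t$ for some $a>1$.
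\end{definition}

\subsection{Subgeometric and subexponential rates}

Let $\Lambda_0$ be the class of non-decreasing $r$ with $r(1)\ge2$ and $t^{-1}\log r(t)\downarrow0$. The value $r(0)$ is immaterial, and we set $r(0)=1$. Such functions satisfy $r(i+j)\le r(i)r(j)$.

\begin{theorem}[Tuominen and Tweedie \cite{TT}; see also {\cite[Theorem 1.1]{DFMS}}]\label{TTthm}
Let the chain be irreducible and aperiodic, let $C$ be small, and let $r\in\Lambda_0$. If $E_x[R(\tau_C)]$ is finite for all $x$ and bounded on $C$, then the chain is $(1,r)$-ergodic.
\end{theorem}

A $\Z$-valued random variable $\zeta$ with unbounded support is \emph{subexponential} if $P(\zeta_1+\zeta_2>t)\sim2P(\zeta>t)$. Here and below, $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta$.

\begin{definition}
A rate $\rho$ is \emph{subexponential}, written $\rho\in\Lambda_S$, if $1/\rho(t)\asymp P(\zeta>t)$ for some subexponential $\zeta$.
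\end{definition}

The class $\Lambda_S$ contains $\log^a(e+t)$, $(1+t)^a$, $\exp(at^\beta)$ and $\exp(t/\log^a(e+t))$, for $a>0$ and $0<\beta<1$. Constant factors play no role in our statements, so in proofs we take $1/\rho$ to be exactly a subexponential tail. We use two standard facts \cite[Chapter 3]{FKZ}.

\begin{itemize}
\item[(S1)] $\rho(t+1)/\rho(t)\to1$.
\item[(S2)] If $P(\zeta>t)\sim c/\rho(t)$ with $0<c<\infty$, then $P(\zeta_1+\dots+\zeta_j>t)\sim jc/\rho(t)$ for each $j$. Moreover, there is a $K$ such that this probability is at most $K(3/2)^j/\rho(t)$ for all $j$ and $t$ (Kesten's bound).
\end{itemize}

Call $\zeta$ \emph{negligible} if $P(\zeta>t)=o(1/\rho(t))$. For any $\epsilon\in(0,1)$, such a variable is stochastically dominated by one with tail $\max\{P(\zeta>t),\epsilon/\rho(t)\}\sim\epsilon/\rho(t)$. Applying (S2) and letting $\epsilon\to0$ gives a third fact.

\begin{itemize}
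\item[(S3)] The sum of two independent negligible variables is negligible. If $\zeta$ is negligible, then $\sum_{j\ge1}2^{-j}P(\zeta_1+\dots+\zeta_j>t)=o(1/\rho(t))$.
\end{itemize}

\subsection{From return times to total variation}

We will estimate the integrated tail of $\tau_C$, and so we need the following counterpart of Theorem~\ref{TTthm}.

\begin{lemma}\label{renewal}
Let the chain be irreducible and aperiodic, let $C$ be small, let $V\ge1$ be bounded on $C$, and let $\rho\in\Lambda_S$. Suppose that $\rho(t)E_x(\tau_C-t)^+$ is at most $KV(x)$ for all $t$ and $x$, and tends to zero for each $x$. Then the chain is positive Harris recurrent and $(1,\rho)$-ergodic, and $\rho(t)\|P^t(x,\cdot)-\pi\|\le K'V(x)$ for some constant $K'$.
\end{lemma}

\begin{proof}
Taking $t=0$ shows that $E_x\tau_C$ is finite everywhere and bounded on $C$. Hence the chain is positive Harris recurrent, and $d_t(x):=\|P^t(x,\cdot)-\pi\|$ decreases to zero for each $x$ \cite[Chapters 9, 10 and 13]{MT}. Put $D_t=\sup_{x\in C}d_t(x)$ for $t\ge0$, and $D_t=2$ for $t<0$. Then $D_t$ is non-increasing, and the strong Markov property gives
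\begin{equation}\label{first}
d_t(y)\le E_y[D_{t-\tau_C}],\qquad y\in\X.
\end{equation}

\emph{Step 1: tail estimates.} Let $q(s)=\sup_{y\in C}P_y(\tau_C>s)$. For $1\le j\le s$ we have $jP_y(\tau_C>s)\le E_y(\tau_C-s+j)^+$. Since $j$ is arbitrary, (S1) yields $q(s)=o(1/\rho(s))$. Splitting according to the last visit to $C$ up to time $m$ gives
\begin{equation}\label{lastexit}
\int P^m(x,dy)\,P_y(\tau_C>s)\le(m+1)q(s),\qquad x\in C.
\end{equation}
The representation $\pi(f)=\int_C\pi(dy)E_y\sum_{k<\tau_C}f(x_k)$ \cite[Theorem 10.4.9]{MT} and dominated convergence give
\[
P_\pi(\tau_C>s)=\int_C\pi(dy)\,E_y(\tau_C-s)^+=o(1/\rho(s)).
\]

\emph{Step 2: $D_t\to0$.} Let $m,\epsilon,\nu$ be as in the definition of a small set. By \eqref{first}, $d_t(y)\le D_{t-L}+2P_y(\tau_C>L)$ for every $L$. We integrate this against $P^m(x,\cdot)-\epsilon\nu$, for $x\in C$, and use \eqref{lastexit}:
\[
D_{t+m}\le\epsilon\,\nu(d_t)+(1-\epsilon)D_{t-L}+2(m+1)q(L).
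\]
Letting $t\to\infty$ and then $L\to\infty$ shows that $\lim D_t=0$.

\emph{Step 3: a defective renewal inequality.} Now choose $m$ with $D_m\le1/2$. For $x\in C$, the measure $\mu_x=|P^m(x,\cdot)-\pi|$ has mass at most $1/2$ and is dominated by $P^m(x,\cdot)+\pi$. Let $\zeta>m$ be an integer-valued variable with
\[
P(\zeta>m+s)=\min\{1,\;2(m+1)q(s)+2P_\pi(\tau_C>s)\},\qquad s\ge0 .
\]
It is negligible, and $\int\mu_x(dy)P_y(m+\tau_C>u)\le\frac12P(\zeta>u)$ for every integer $u$. For $t\ge m$ we have $P^t(x,\cdot)-\pi=\int(P^m(x,dy)-\pi(dy))(P^{t-m}(y,\cdot)-\pi)$. By \eqref{first} and the monotonicity of $D$,
\[
d_t(x)\le\int\mu_x(dy)\,E_y[D_{t-m-\tau_C}]\le\tfrac12E[D_{t-\zeta}].
\]
Thus $D_t\le2\cdot1\{t<m\}+\frac12E[D_{t-\zeta}]$ for every integer $t$. Iterating and using (S1) and (S3), we get
\[
D_t\le2\sum_{j\ge0}2^{-j}P(\zeta_1+\dots+\zeta_j>t-m)=o(1/\rho(t)).
\]

\emph{Step 4: general initial states.} Let $\zeta'$ be independent of the chain, with $P(\zeta'>t)=D_t/2$. Then \eqref{first} reads $d_t(x)\le2P_x(\tau_C+\zeta'>t)$. Since $P_x(\tau_C>t)\le E_x(\tau_C-t)^+$, both summands are negligible, and (S3) gives $\rho(t)d_t(x)\to0$. Finally, let $\zeta^*$ have tail $1/\rho$. The tails of $\tau_C$ and $\zeta'$ are bounded by $K_1V(x)/\rho$ and $K_1/\rho$ for some $K_1\ge1$. Conditioning on each summand in turn gives $d_t(x)\le2K_1^2V(x)P(\zeta_1^*+\zeta_2^*>t)\le K'V(x)/\rho(t)$.
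\end{proof}

\section{Optimal Rates under Random-Time State-Dependent Drift}\label{sec3}

\subsection{A general criterion for ergodicity}

\begin{assumption}\label{data}
The functions $\phi$, $n$ and $r$ have the following properties.
\begin{itemize}
\item[(a)] $\phi:[1,\infty)\to(0,\infty)$ is non-decreasing, $\phi(v)/v$ is non-increasing, and $\phi(1)<1$.
\item[(b)] $n:[1,\infty)\to\{2,3,\dots\}$ is non-decreasing.
\item[(c)] $r:\Z\to[1,\infty)$ is non-decreasing, and $r(i+1)/r(i)$ is non-increasing.
\end{itemize}
\end{assumption}

For $0\le v<1$ we set $\phi(v)=\phi(1)v$ and $n(v)=0$. Put
\[
\lambda=1-\phi(1),\qquad\psi(v)=v-\phi(v).
\]
By (a), $\phi$ is continuous, $\psi(v)/v$ is non-decreasing, and $\lambda v\le\psi(v)\le v$. Hence $\psi$ is an increasing bijection of $[0,\infty)$. We write $\psi^k$, $k\in\mathbb Z$, for its iterates. We also set $R^{-1}(y)=\max\{j\in\Z:R(j)\le y\}$.

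\begin{definition}
The class $\M(\phi,n,r)$ consists of the irreducible aperiodic chains for which there are a small set $C$, a function $V:\X\to[1,\infty)$ bounded on $C$, a constant $b\ge0$, and finite stopping times $0=T_0<T_1<\cdots$ such that \eqref{D} and \eqref{G} hold for all $k$ and all initial states.
\end{definition}

For $z\ge1$ define
\[
H_0(z)=\sum_{k\ge0}n(\psi^k(z)),\qquad
H_1(z)=R^{-1}\big(z\kappa(z)\big),\qquad
\kappa(z)=\sup_{1\le v\le z}\frac{R(n(v))}{\phi(v)},
\]
and let $H_0(z)=0$ for $z<1$. The sum is finite, because the orbit of $z$ decreases by at least $\phi(1)$ per step until it falls below $1$. The number $H_0(z)$ is the duration of the slowest deterministic descent from level $z$. The number $H_1(z)$ is, roughly, the longest gap that can occur with probability of order $1/z$. Finally, let
\begin{equation}\label{Theta}
H=H_0+H_1,\qquad\Theta(t)=\sup_{z\ge1}\frac{(H(z)-t)^+}{z}.
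\end{equation}
The function $H$ is integer-valued, non-decreasing and unbounded, and $H_1\ge2$. The function $\Theta$ is positive, and it is either finite everywhere or infinite everywhere.

\begin{theorem}\label{main}
Let Assumption~\ref{data} hold.
\begin{itemize}
\item[(i)] Let $\rho\in\Lambda_S$ with $\sup_t\rho(t)\Theta(t)<\infty$. Then every chain in $\M(\phi,n,r)$ is positive Harris recurrent and $(1,\rho)$-ergodic. Moreover, $\|P^t(x,\cdot)-\pi\|\le KV(x)/\rho(t)$ for all $t$ and $x$, with a constant $K$ that may depend on the chain.
\item[(ii)] Let $\rho:\Z\to(0,\infty)$ be any function with $\sup_t\rho(t)\Theta(t)=\infty$. Then $\M(\phi,n,r)$ contains a countable-state chain that either is null recurrent or satisfies $\limsup_t\rho(t)\|P^t(o,\cdot)-\pi\|=\infty$ at some state $o$.
\end{itemize}
In particular, for $\rho\in\Lambda_S$, all chains in $\M(\phi,n,r)$ are $(1,\rho)$-ergodic if and only if $\rho\Theta$ is bounded.
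\end{theorem}

The two parts are proved in the next two subsections.

\subsection{On return times and sampling}\label{upper}

Fix a chain in $\M(\phi,n,r)$ and an initial state $x$, and write $E$ for $E_x$. Let $\G_k=\F_{T_k}$ and $\gamma=\min\{k\ge1:x_{T_k}\in C\}$. Define
\[
V_0=V(x)+b/\lambda,\qquad V_k=V(x_{T_k})1\{k<\gamma\}\quad(k\ge1),\qquad n_k=n(V_k).
\]
Since $\psi(v)/v$ is non-decreasing and at least $\lambda$, we have $\psi(V_0)\ge\psi(V(x))+b$. Therefore, for all $k\ge0$,
\begin{equation}\label{killed}
E[V_{k+1}\mid\G_k]\le\psi(V_k),\qquad\text{and}\qquad E[R(\xi_k)\mid\G_k]\le R(n_k)\ \text{ on }\{k<\gamma\}.
\end{equation}
Only \eqref{killed} is used below, so \eqref{D} and \eqref{G} are needed only for $k<\gamma$. Summing the first inequality gives
\begin{equation}\label{budget}
E\sum_k\phi(V_k)\le V_0 .
\end{equation}
In particular $E\gamma\le V_0/\phi(1)$, and $\tau_C\le\sum_{k<\gamma}\xi_k<\infty$ a.s.

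We compare each gap $\xi_k$ with its nominal length $n_k$. The first lemma controls the accumulated excess. Its point is that the excess has an $R$-moment, with no loss from the random number of terms.

\begin{lemma}\label{excess}
On $\{k<\gamma\}$ we have $E[\xi_k\mid\G_k]\le n_k$ and
\begin{equation}\label{shift}
E[R(j+\xi_k)\mid\G_k]\le R(j+n_k)\qquad\text{for all }j\in\Z .
\end{equation}
For $y\in[1,\infty]$ let $I_y=\{k<\gamma:V_k\le y\}$. There is a $\Z$-valued variable $B_y$ such that
\begin{equation}\label{lind}
\sum_{k\in I_y}(\xi_k-n_k)\le B_y,\qquad E[R(B_y)]\le E\sum_{k\in I_y}R(n_k).
\end{equation}
\end{lemma}

\begin{proof}
Both $1/r(i)$ and $r(j+i)/r(i)$ are non-increasing in $i$. Treating $s\ge m$ and $s<m$ separately, we obtain for all $s,m\in\Z$
\[
s-m\le\frac{R(s)-R(m)}{r(m)},\qquad
R(j+s)-R(j+m)\le\frac{r(j+m)}{r(m)}\big(R(s)-R(m)\big).
\]
Taking $s=\xi_k$ and $m=n_k$ and using \eqref{killed} proves the first two claims.

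Let $W_0=0$. Put $W_{k+1}=(W_k-n_k)^++\xi_k$ if $k\in I_y$, and $W_{k+1}=W_k$ otherwise. Set $B_y=W_\gamma$. For $k\in I_y$ we have $W_{k+1}\ge W_k+\xi_k-n_k$, which gives the first part of \eqref{lind}. The variable $W_k$ is $\G_k$-measurable, so \eqref{shift} with $j=(W_k-n_k)^+$ gives, on $\{k\in I_y\}$,
\[
E[R(W_{k+1})\mid\G_k]\le R(\max\{W_k,n_k\})\le R(W_k)+R(n_k).
\]
Summation over $k$ and Fatou's lemma give the second part.
\end{proof}

The second lemma controls the nominal lengths. Let $A=\sum_kn_k$, which is finite a.s., and let $A_z=\sum_kn_k1\{V_k\le z\}$.

\begin{lemma}\label{nominal}
For every $z\ge1$,
\[
E\big(A_z-H_0(z)\big)^+\le\frac{n(z)}{\lambda z}\,E\Big[1\{A>n(z)\}\sum_kV_k1\{V_k\le z\}\Big].
\]
\end{lemma}

\begin{proof}
We first show that, for all $k$ and all $y>0$,
\begin{equation}\label{barrier}
P\Big(\sum_{j\ge k}n_j>H_0(y)\,\Big|\,\G_k\Big)\le V_k/y .
\end{equation}
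Let $y_i=\psi^i(y)>0$. On $\{V_{k+i}\le y_i\}$, the monotonicity of $\psi(v)/v$ gives
\[
E[V_{k+i+1}/y_{i+1}\mid\G_{k+i}]\le\psi(V_{k+i})/\psi(y_i)\le V_{k+i}/y_i .
\]
Hence $\min\{1,V_{k+i}/y_i\}$, $i\ge0$, is a supermartingale. By the maximal inequality, it reaches $1$ with conditional probability at most $V_k/y$. If it does not, then $n_{k+i}\le n(y_i)$ for all $i$. This proves \eqref{barrier}.

For $m\ge0$ define the stopping time
\[
\sigma_m=\min\Big\{k:\sum_{j\le k}n_j1\{V_j\le z\}>(m+1)n(z)\Big\}.
\]
Each summand is at most $n(z)$, so the finite $\sigma_m$ are distinct. If $\sigma_m<\infty$, then $V_{\sigma_m}\le z$ and $A>n(z)$.

Since $H_0(z)=n(z)+H_0(\psi(z))$, the event $\{A_z>H_0(z)+mn(z)\}$ implies that $\sigma_m<\infty$ and $\sum_{j\ge\sigma_m}n_j>H_0(\psi(z))$. By \eqref{barrier}, its probability is at most $E[V_{\sigma_m};\sigma_m<\infty]/\psi(z)$. It remains to sum over $m$, using $\psi(z)\ge\lambda z$ and the bound $EU^+\le a\sum_{m\ge0}P(U>ma)$, valid for any random variable $U$ and any $a>0$.
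\end{proof}

\begin{proposition}\label{return}
Suppose that $\Theta$ is finite.
\begin{itemize}
\item[(i)] There is a constant $c$, depending only on $\lambda$, such that $E_x(\tau_C-t)^+\le c\,(V(x)+b/\lambda)\,\Theta(t)$ for all $t\ge H(1)$.
\item[(ii)] If $\rho\in\Lambda_S$ and $\rho\Theta$ is bounded, then $\rho(t)E_x(\tau_C-t)^+\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $t\ge H(1)$, let $z=z(t)$ be the largest power of $2$ with $H(z)\le t$. Then $z\ge1$, $t<H(2z)$, and $z\to\infty$ as $t\to\infty$. We claim that
\begin{equation}\label{high}
n(v)/\phi(v)\le c_1\Theta(t)\quad\text{for all }v\ge z,\qquad c_1:=2\lambda^{-1}e^{1/\lambda}.
\end{equation}
To see this, put $a=\phi(v)/v\le1-\lambda$, $m=\lceil1/a\rceil$ and $u=\psi^{-m}(2v)$. We have $\psi(w)\ge(1-a)w$ for $w\ge v$, and $-\log(1-a)\le a/\lambda$. Hence $u\le2v(1-a)^{-m}\le c_1v$. Also
\[
H(u)\ge H(2v)+m\,n(v)>t+v\,n(v)/\phi(v).
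\]
Now \eqref{high} follows from $\Theta(t)\ge(H(u)-t)/u$.

Let $y\in[z,\infty]$. By \eqref{lind}, $\tau_C\le J+A_z+B_y$, where
\[
J=\sum_k\xi_k1\{V_k>y\}+\sum_kn_k1\{z<V_k\le y\}.
\]
Consequently,
\[
(\tau_C-t)^+\le J+\big(A_z-H_0(z)\big)^++\big(B_y+H_0(z)-t\big)^+ .
\]
Lemma~\ref{excess} gives $EJ\le E\sum_kn_k1\{V_k>z\}$, to which we apply \eqref{high}. The second term is covered by Lemma~\ref{nominal}. For the third, put $Y=R(B_y)/\kappa(z)$. If $Y\le z$, then $B_y\le H_1(z)$ and the term vanishes. If $Y>z$, then $B_y\le H_1(Y)$, and so $B_y+H_0(z)\le H(Y)\le t+\Theta(t)Y$. Altogether,
\begin{equation}\label{three}
E(\tau_C-t)^+\le\Theta(t)\,(c_1e_1+e_3)+\frac{n(z)}{\lambda\phi(z)}\,e_2,
\end{equation}
where
\[
e_1=E\sum_k\phi(V_k)1\{V_k>z\},\qquad
e_2=E\Big[1\{A>n(z)\}\sum_k\frac{\phi(z)}{z}V_k1\{V_k\le z\}\Big],\qquad
e_3=E[Y;Y>z].
\]

(i) For $v\le z$ we have $v\phi(z)/z\le\phi(v)$. Thus the integrands of $e_1$ and $e_2$ are dominated by $\sum_k\phi(V_k)$, and $e_1,e_2\le V_0$ by \eqref{budget}. With the choice $y=z$, \eqref{lind} gives
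\begin{equation}\label{e3}
e_3\le EY\le E\sum_{k\in I_z}\phi(V_k)\frac{\kappa(V_k)}{\kappa(z)}\le V_0 .
\end{equation}
Together with \eqref{three} and \eqref{high}, this proves (i) with $c=1+c_1+c_1/\lambda$.

(ii) Let $t\to\infty$. Then $e_1\to0$ by dominated convergence. If $\kappa$ is unbounded, we keep $y=z$, and $e_3\to0$ by dominated convergence in \eqref{e3}. If $\kappa$ is bounded, we take $y=\infty$. Then $R(B_\infty)$ is integrable by \eqref{lind} and \eqref{budget}, and $Y\le R(B_\infty)/\kappa(1)$, so again $e_3\to0$.

It remains to treat the last term of \eqref{three}. If $n$ is unbounded or $\phi(z)/z\to0$, then $e_2\to0$ by dominated convergence, and \eqref{high} finishes the proof. Otherwise that term is $O(1/z)$. For each fixed $j\ge1$, the inequality $t<H(2z)$ gives $\Theta(t-j)\ge j/(2z)$. By (S1),
\[
\limsup_{t\to\infty}\rho(t)/z\le(2/j)\sup_s\rho(s)\Theta(s).
\]
Since $j$ is arbitrary, $\rho(t)/z\to0$.
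\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Proposition~\ref{return} verifies the hypotheses of Lemma~\ref{renewal}. For the finitely many $t<H(1)$, we use $(\tau_C-t)^+\le H(1)+(\tau_C-H(1))^+$ and $V\ge1$.
\end{proof}

\subsection{Chains that attain the bound}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Choose integers $1\le t_1<t_2<\cdots$ and numbers $z_j\ge1$ with
\[
\rho(t_j)\,(H(z_j)-t_j)/z_j\ge4^j .
\]
The chain consists of a root $o$ and one branch for each $j\ge1$. We take $C=\{o\}$ and $V(o)=1$.

\emph{Transitions.} Fix $j$ and write $z=z_j$. Choose $v\in[1,z]$ with $R(n(v))/\phi(v)\ge\kappa(z)/2$, and put
\[
w=\frac{4v}{\lambda},\qquad q=\frac{\lambda\phi(v)}{4z},\qquad q'=\frac{\phi(w)+\phi(v)}{w-1},\qquad p_j=\frac{2^{-j}}{w}.
\]
Since $\phi(v)\le v\le z$, we have $q\le\lambda/4$. Since $\phi(w)\le(1-\lambda)w$ and $1\le v=\lambda w/4$, we have $q'\le(1-3\lambda/4)/(1-\lambda/4)\le1-\lambda/2$. Thus $q+q'<1$. Using $\phi(v)\le\phi(w)$, $\phi(w)/w\le\phi(v)/v$ and $w\ge4$, we also get
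\begin{equation}\label{qq}
q+q'\le\Big(\frac14+\frac83\Big)\frac{\phi(v)}{v}\le\frac{3\phi(v)}{v}.
\end{equation}

Branch $j$ has states $(j,i)$, $0\le i<H(z)$, and we identify $(j,H(z))$ with $o$. From $o$ the chain moves to $(j,0)$ with probability $p_j$, and stays at $o$ with probability $1-\sum_jp_j\ge3/4$. From $(j,0)$ it moves to $(j,1)$ with probability $q$, moves to $o$ with probability $q'$, and otherwise stays. From $(j,i)$ with $i\ge1$ it moves to $(j,i+1)$. The chain is irreducible, aperiodic and recurrent.

\emph{Lyapunov function and stopping times.} Let $m$ be the largest index with $\psi^m(z)\ge1$, and set
\[
i_k=H_1(z)+\sum_{l=0}^{k-1}n(\psi^l(z)),\qquad 0\le k\le m+1 .
\]
Thus $i_{m+1}=H(z)$. Call the states $o$, $(j,0)$ and $(j,i_k)$ \emph{marked}. Put $V(j,0)=w$ and $V(j,i_k)=\psi^{k-1}(z)$ for $0\le k\le m$. At unmarked states, define $V$ backwards by $V(j,i)=V(j,i+1)/\lambda$. If $x_{T_k}$ is marked, let $T_{k+1}$ be the next time at which the chain is at a marked state. Otherwise let $T_{k+1}=T_k+1$.

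We check \eqref{D} and \eqref{G} at each type of state.
\begin{itemize}
\item At $o$ the gap is $1$, and the next value of $V$ has mean at most $2$. So $b=2$ suffices.
\item At an unmarked state the gap is $1$, and the next value is $\lambda V\le\psi(V)$.
\item At $(j,i_k)$ the gap is $n(\psi^k(z))\le n(V)$. The next value is $\psi^k(z)=\psi(V)$ if $k<m$, and is $1\le\psi(V)$ if $k=m$.
\item At $(j,0)$ the gap is $H_1(z)$ with probability $q$, and is $1$ otherwise. We have $qR(H_1(z))\le qz\kappa(z)\le R(n(v))/2\le R(n(w))/2$. Since $n\ge2$, also $R(1)\le R(n(w))/2$. This gives \eqref{G}. As $\psi^{-1}(z)\le z/\lambda$, the next value of $V$ has mean at most $w-q'(w-1)+qz/\lambda\le w-\phi(w)$.
\end{itemize}
Hence the chain belongs to $\M(\phi,n,r)$.

\emph{The lower bound.} Suppose that the chain is positive recurrent. By \eqref{qq}, an excursion from $o$ visits $(j,1)$ with probability
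\[
\frac{p_jq}{q+q'}\ge\frac{2^{-j}\lambda^2}{48z_j}.
\]
In that case it visits each $(j,i)$, $i\ge1$, exactly once. So each of these states has stationary mass at least $\pi(o)2^{-j}\lambda^2/(48z_j)$. The $H(z_j)-t_j$ states $(j,i)$ with $t_j\le i<H(z_j)$ cannot be reached from $o$ in $t_j$ steps. Therefore
\[
\rho(t_j)\|P^{t_j}(o,\cdot)-\pi\|\ge\frac{\pi(o)\lambda^2}{48}\,2^{j}\to\infty .\qedhere
\]
\end{proof}

\subsection{Subgeometric ergodicity}

We first evaluate $\Theta$ for polynomial data.

\begin{corollary}\label{poly}
Let $0<\alpha\le1$, $0<c<1$, $p>1$ and $0\le\beta<\alpha p$. Consider an irreducible aperiodic chain that satisfies \eqref{D} with $\phi(v)=cv^\alpha$, a small set $C$, and $V\ge1$ bounded on $C$. Suppose that $E[\xi_k^p\mid\F_{T_k}]\le MV(x_{T_k})^\beta$. Then the chain is $(1,(1+t)^s)$-ergodic with
\[
s=\min\Big\{p-1,\ \frac{\alpha p-\beta}{p-\alpha p+\beta}\Big\},
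\]
where the fraction is read as $+\infty$ if $\alpha=1$ and $\beta=0$. If $M\ge2^p$, no rate $\rho$ with $\limsup_t\rho(t)t^{-s}=\infty$ is valid for all such chains.
\end{corollary}

\begin{proof}
The function $r(i)=\int_i^{i+1}pu^{p-1}du$ is non-decreasing and log-concave, and $R(j)=j^p$. Take $n(v)=\max\{2,\lceil(Mv^\beta)^{1/p}\rceil\}$ for the first claim, and $n(v)=\lfloor(Mv^\beta)^{1/p}\rfloor$ for the second. In both cases $n(v)\asymp v^{\beta/p}$.

The orbit of $z$ spends of the order of $v^{1-\alpha}$ steps in each interval $[v,v/\lambda)\subset[1,z]$. Hence $H_0(z)\asymp z^{1-\alpha+\beta/p}$, or $H_0(z)\asymp\log z$ if this exponent is zero. Also $H_1(z)\asymp z^{(1+(\beta-\alpha)^+)/p}$. Since $(1+\beta-\alpha)/p\le1-\alpha+\beta/p$, we obtain $H(z)\asymp z^h$ with $h=\max\{1/p,\,1-\alpha+\beta/p\}<1$. Thus $\Theta(t)\asymp t^{1-1/h}=t^{-s}$, and Theorem~\ref{main} applies.
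\end{proof}

For example, under geometric drift ($\alpha=1$), the $p$th moment of the gaps may grow linearly in $V$ at no cost to the rate $t^{p-1}$.

In the rest of this subsection the drift is geometric, that is, $\phi(v)=(1-\lambda)v$. We write $\ell=\log(1/\lambda)$. The next theorem decides when the chain inherits the rate of the gaps. It does not assume that $r$ is log-concave.

\begin{theorem}\label{sqrt}
Let $r\in\Lambda_0$ and $\lambda\in(0,1)$. Consider irreducible aperiodic chains that satisfy \eqref{D} with $\phi(v)=(1-\lambda)v$, a small set $C$, and $V\ge1$ bounded on $C$, and for which $E[R(\xi_k)\mid\F_{T_k}]\le M$ for some constant $M$.
\begin{itemize}
\item[(i)] If $\log r(t)=O(\sqrt t)$, then every such chain is $(1,r)$-ergodic.
\item[(ii)] If $\limsup_t\log r(t)/\sqrt t=\infty$ and $\lambda<1/r(1)$, then there is such a chain that is positive recurrent, also satisfies \eqref{extra}, and has $\limsup_tr(t)\|P^t(o,\cdot)-\pi\|=\infty$ at some state $o$.
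\end{itemize}
\end{theorem}

A counterexample for some $\lambda$ also satisfies the drift condition for every larger $\lambda$. So the restriction on $\lambda$ in (ii) matters only for \eqref{extra}, which cannot hold at all unless $\lambda\le1/r(1)$.

\begin{proof}
Write $g=\log r$.

(i) Let $n_k=n:=\lceil M\rceil$ for $k<\gamma$. Submultiplicativity gives $R(j+s)\le R(j)+r(j)R(s)$. Hence
\[
E[R(j+\xi_k)\mid\G_k]\le R(j)+nr(j)\le R(j+n),
\]
which is \eqref{shift}. The proof of \eqref{lind} used nothing else about $r$. With $B=B_\infty$, we therefore have
\[
\tau_C\le B+n\gamma,\qquad E[R(B)]\le R(n)E\gamma\le R(n)V_0/(1-\lambda).
\]
The process that equals $V_0$ at $k=0$, and $\lambda^{-(k\wedge\gamma)}V(x_{T_{k\wedge\gamma}})$ for $k\ge1$, is a supermartingale. As $V\ge1$, this gives $E[e^{\ell\gamma}]\le V_0$.

We claim that for each $\delta>0$ there is a $c$ such that
\begin{equation}\label{split}
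R(j+s)\le c\,\big(R(j)+e^{\delta s}\big),\qquad j,s\in\Z .
\end{equation}
Let $g(t)\le K\sqrt t$, and put $L=2(K+1)/\delta$. Suppose first that $j\ge1$ and $s\le L\sqrt j$. Since $g(t)/t$ is non-increasing, $g(j+s)\le g(j)+KL$, and $g(j-i)\ge g(j)-K$ for $1\le i\le\sqrt j$. Thus
\[
R(j+s)\le R(j)+Le^{KL}\sqrt j\,r(j),\qquad R(j)\ge\tfrac12e^{-K}\sqrt j\,r(j),
\]
and \eqref{split} follows. In the remaining case $\sqrt j\le s/L$. Since $R(u)\le ue^{K\sqrt u}\le2e^{(K+1)\sqrt u}$, we get $R(j+s)\le2e^{\delta s/2+(K+1)\sqrt s}\le ce^{\delta s}$.

Taking $\delta=\ell/n$ in \eqref{split} shows that $E_x[R(\tau_C)]$ is bounded by a constant multiple of $V(x)$. Theorem~\ref{TTthm} now applies.

(ii) For $j\ge1$, let $t_j$ be the least $t\ge1$ with $g(t)\ge2^j\sqrt t$, and put $\theta_j=2^{j-1}/\sqrt{t_j}$. From $g(t)\le tg(1)$ we get $\theta_j\le g(1)$ and $t_j\to\infty$. For $0\le i<t_j$, the minimality of $t_j$ and the concavity of the square root give
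\[
g(i)\le2^j\sqrt i\le g(t_j)-\theta_j(t_j-i).
\]
Therefore $R(t_j)\le r(t_j)/\theta_j$. Choose $\epsilon>0$ with $\epsilon g(1)<\min\{1,\lambda^{-1}-r(1)\}$, and set
\[
p_j=\epsilon2^{-j}\theta_j/r(t_j),\qquad s_j=\lceil g(t_j)/\ell\rceil .
\]
Then
\begin{equation}\label{sums}
\sum_jp_jR(t_j)\le\epsilon,\qquad\sum_jp_jr(t_j)\le\epsilon g(1),\qquad\lambda^{-s_j-1}\le\lambda^{-2}r(t_j).
\end{equation}

The states are $o$ and $(j,i)$, $1\le i\le t_j+s_j$. From $o$ the chain moves to $(j,1)$ with probability $p_j$, and otherwise stays. It then moves deterministically through $(j,2),\dots,(j,t_j+s_j)$ and back to $o$. Let $C=\{o\}$, $V(o)=1$ and $V(j,i)=\lambda^{-(t_j+s_j+1-i)}$. Every gap equals $1$, with one exception: when the chain moves from $o$ to $(j,1)$, the next stopping time is its arrival at $(j,t_j)$.

Away from $o$, all hypotheses are immediate. At $o$, \eqref{sums} shows that the next value of $V$ has finite mean, that $E_o[R(\xi_0)]\le1+\epsilon$, and that $E_o[r(\xi_0)]\le r(1)+\epsilon g(1)<\lambda^{-1}$. It also gives $\sum_jp_j(t_j+s_j)<\infty$. So the chain is irreducible, aperiodic and positive recurrent, with $\pi(j,i)=\pi(o)p_j$. The $s_j$ states $(j,i)$ with $i>t_j$ cannot be reached from $o$ in $t_j$ steps. Hence
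\[
r(t_j)\|P^{t_j}(o,\cdot)-\pi\|\ge\pi(o)\,\epsilon2^{-j}\theta_j\,g(t_j)/\ell\ge\pi(o)\,\epsilon\,2^{j-1}/\ell\to\infty .\qedhere
\]
\end{proof}

\begin{remark}
The chain in (ii) satisfies every hypothesis of \cite[Theorem III.4]{ZYL} and violates its conclusion. The proof given there replaces each factor of a product $\prod_mr(\xi_m)$ by the bound \eqref{extra}, inside a sum that runs up to $\gamma$. This step is not valid when $\gamma$ depends on the gaps, as it does above.
\end{remark}

Theorem~\ref{main} quantifies the loss beyond the threshold. It also covers gap bounds that grow with $V$.

\begin{corollary}\label{stretched}
Let $\phi(v)=(1-\lambda)v$ and $r(i)=\exp(i^\beta)$ with $0<\beta<1$, and let $n$ satisfy Assumption~\ref{data}(b).
\begin{itemize}
\item[(i)] If $n$ is constant and $\beta>1/2$, then
\[
-\log\Theta(t)=t^\beta-\big(\beta n/\ell+o(1)\big)t^{2\beta-1}.
\]
The rate $\exp(t^\beta-ct^{2\beta-1})$ is valid for all chains in $\M(\phi,n,r)$ if $c>\beta n/\ell$, and fails for some chain if $c<\beta n/\ell$.
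\item[(ii)] If $n(v)\sim a(\log v)^\eta$ with $a,\eta>0$, then $-\log\Theta(t)$ is asymptotic to the positive solution $u$ of
\[
u^{1/\beta}+\frac{a\,u^{1+\eta}}{(1+\eta)\ell}=t .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $u_t=\inf\{u\ge0:H(e^u)>t\}$. Since $H$ is integer-valued, $e^{-u_t}\le\Theta(t)\le\sup_{u\ge u_t}H(e^u)e^{-u}$. The estimates below show that $H(e^u)$ grows polynomially in $u$, so $-\log\Theta(t)=u_t+O(\log t)$. Note that $\log R(j)=j^\beta+O(\log j)$.

In (i), $\kappa$ is constant and $H(e^u)=(u+O(\log u))^{1/\beta}+nu/\ell+O(1)$. Hence $u_t\sim t^\beta$ and $u_t=(t-nu_t/\ell)^\beta+O(\log t)$, which gives the expansion. The stated rates are subexponential by Pitman's criterion \cite[Chapter 3]{FKZ}, so Theorem~\ref{main} applies.

In (ii), $H_0(e^u)=\sum_kn(e^{u-k\ell})\sim au^{1+\eta}/((1+\eta)\ell)$. If $\eta\beta<1$, then $\kappa$ is bounded and $H_1(e^u)\sim u^{1/\beta}$. If $\eta\beta\ge1$, then both $H_1(e^u)$ and $u^{1/\beta}$ are $O(u^\eta)$, which is of smaller order than $H_0(e^u)$. In either case $H(e^u)$ is asymptotic to the left-hand side of the stated equation.
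\end{proof}

\subsection{Geometric ergodicity}

\begin{theorem}\label{geo}
Under Assumption~\ref{data}, all chains in $\M(\phi,n,r)$ are geometrically ergodic if and only if
\[
\sup_vn(v)<\infty,\qquad\inf_{v\ge1}\phi(v)/v>0,\qquad\lim_{t\to\infty}t^{-1}\log r(t)>0 .
\]
\end{theorem}

\begin{proof}
Under the three conditions, $\kappa$ is bounded and $H(z)=O(\log z)$, so $\Theta$ decays exponentially. By Proposition~\ref{return}(i), there is an $a>1$ for which $E_x[a^{\tau_C}]$ is finite everywhere and bounded on $C$. Geometric ergodicity follows from \cite[Theorems 15.0.1 and 15.2.4]{MT}.

Suppose that one of the conditions fails. If it is the third, then $H_1(z)/\log z\to\infty$. Otherwise, fix $y\ge1$. Since $\psi(u)\ge u\psi(y)/y$ for $u\ge y$, we have
\[
\liminf_{z\to\infty}\frac{H_0(z)}{\log z}\ge\frac{n(y)}{\log(y/\psi(y))},
\]
and the right-hand side tends to infinity with $y$. In all cases $H(z)/\log z\to\infty$. Thus, for each $\delta>0$ and all large $t$, we have $H(e^{\delta t})\ge t+1$ and so $\Theta(t)\ge e^{-\delta t}$. Theorem~\ref{main}(ii), applied with $\rho(t)=(1+t)/\min\{1,\Theta(t)\}=e^{o(t)}$, gives a chain that is not geometrically ergodic.
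\end{proof}

Taking $r(i)=a^i$, we see that geometric drift and any uniform bound on $E[a^{\xi_k}\mid\F_{T_k}]$, for $k<\gamma$ and some $a>1$, suffice. So the inequality linking the constants in \cite[Theorem III.7]{ZYL} is unnecessary, provided that the tail bound assumed there is understood conditionally on $\F_{T_k}$. This consequence can also be derived directly from H\"older's inequality.

\section{An Example with Heavy-Tailed Network Outages}\label{sec4}

Consider the scalar plant
\[
x_{t+1}=ax_t+u_t+w_t,\qquad|a|\ge1,
\]
where the $w_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. The controller can access the plant only at the epochs of a renewal process that is independent of the noise. The time $\xi\ge1$ between accesses satisfies $P(\xi=1)>0$. At an access the controller applies $u_t=-aQ(x_t)$, and at other times $u_t=0$. The quantizer $Q$ is measurable and satisfies
\[
|x-Q(x)|\le\delta|x|+\Delta
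\]
for some $\delta\in(0,1)$ and $\Delta\ge0$. A logarithmic quantizer \cite{EM} with a dead zone is an example. Let $s_t$ be the time remaining until the next access, so that $s_t=0$ at an access. Then $(x_t,s_t)$ is a Markov chain.

If $|a|>1$ and $\xi$ has no exponential moment, then no positive power of $|x_t|$ is integrable at the next access. Power-type Lyapunov functions therefore give no geometric drift between accesses. A subgeometric drift is still available.

\begin{theorem}\label{control}
Suppose that $E[\xi^p]<\infty$ for some $p>1$, and that $E[\xi]\log|a|<\log(1/\delta)$. Then $(x_t,s_t)$ is $(1,(1+t)^{p-1})$-ergodic. No larger exponent is valid for all systems satisfying these assumptions.
\end{theorem}

\begin{proof}
The noise is Gaussian and $P(\xi=1)>0$. Hence the chain is irreducible and aperiodic, and every set $C=[-K,K]\times\{0\}$ is small. From a state with $s=0$, let the next stopping time be the next access. From any other state, let it come one step later. The gaps then have uniformly bounded $p$th moments.

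Put $L(x)=\log(e+|x|)$ and $V(x,0)=L(x)^p$. Starting from $(x,0)$, the plant state $X'$ at the next access satisfies
\[
|X'|\le|a|^\xi\big(\delta|x|+\Delta+\sigma\sqrt\xi\,|N|\big),
\]
where $N$ is standard normal and independent of $\xi$. With $\Gamma=e+\Delta+\sigma\sqrt\xi\,|N|$, this gives
\[
L(X')\le L(x)+Z_x,\qquad Z_x=\xi\log|a|+\log\Big(\delta+\frac{\Gamma}{e+|x|}\Big).
\]
The variables $|Z_x|$ are dominated by $\xi\log|a|+\log(1/\delta)+\Gamma$, which has a finite $p$th moment. Moreover, $|(L+Z_x)^p-L^p|\le pL^{p-1}(1+|Z_x|)^p$. By dominated convergence,
\[
\limsup_{|x|\to\infty}\frac{E[L(X')^p]-L(x)^p}{L(x)^{p-1}}\le p\big(E[\xi]\log|a|+\log\delta\big)<0,
\]
and $E[L(X')^p]$ is locally bounded in $x$. So \eqref{D} holds at the states $(x,0)$ with $\phi(v)=cv^{1-1/p}$, for small $c\in(0,1)$ and large $K$ and $b$. For $s\ge1$, define $V(x,s)=(1-c)^{-1}E[V(ax+w_0,s-1)]$. This is finite, and it makes \eqref{D} hold at the remaining states. Corollary~\ref{poly}, with $\alpha=1-1/p$ and $\beta=0$, gives the exponent $p-1$.

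For the last claim, let $q>p$, take $P(\xi>k)=(1+k)^{-q}$, and choose $\delta$ small enough to satisfy the assumptions. If $s_0=0$, then $P(s_t\ge k)\le tP(\xi>k)$ for $k\ge1$. On the other hand, $\pi(s\ge k)=E(\xi-k)^+/E[\xi]\asymp k^{1-q}$. Taking $k$ to be a large fixed multiple of $t$ shows that the total variation distance is at least a constant times $t^{1-q}$. Since $q>p$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{data}, the subexponential rates guaranteed by a random-time drift and a gap moment bound are exactly those for which $\rho\Theta$ is bounded. For geometric drift and uniformly bounded gap moments, a rate in $\Lambda_0$ always passes from the gaps to the chain exactly when its logarithm is $O(\sqrt t)$. These results concern total variation and the worst case over a class of chains, and the constant in the convergence bound is not explicit. Optimal rates in $f$-norms, and computable constants for event-triggered systems, are natural next questions.

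\end{document}
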